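\documentclass{svproc}
\usepackage{bbm,amssymb,mathtools,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\mono}{mono}
\DeclareMathOperator{\ent}{ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ind}[1]{\mathbbm{1}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\let\epsilon\varepsilon
\allowdisplaybreaks

\begin{document}
\mainmatter
\title{Subquadratic Coresets for $(k,\ell)$-Median Clustering under the Fr\'echet Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We construct $\epsilon$-coresets for $(k,\ell)$-median clustering under the continuous Fr\'echet distance whose size is subquadratic in $\epsilon^{-1}$. In this problem, $n$ polygonal curves in $\R^d$ with at most $m$ vertices are to be served by $k$ center curves with at most $\ell$ vertices. For constant $k,\ell,d$, Buchin and Rohde obtained coresets of size $O(\epsilon^{-2}\log m\log n)$. Later work removed the dependence on $n$, but not the factor $\epsilon^{-2}$. Our coresets consist of $m^{O(1)}\epsilon^{-2d/(d+1)-\eta}$ input curves, for any fixed $\eta>0$. The exponent does not depend on $k$, $\ell$ or $m$; it is arbitrarily close to $1$ for time series and to $4/3$ for planar trajectories. The running time is linear in $n$ and polynomial in $m$ and $\epsilon^{-1}$. The result rests on a bound for the factorization norm of Fr\'echet balls, which we derive by polynomial partitioning in the ambient space and a hybrid argument for Schatten norms. Finally, we prove that $2d/(d+1)$ is the best exponent valid for all $\ell$, in every dimension, and that for $d\ge2$ every exponent below $2$ forces a factor $m^{\Omega(\ell)}$.
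\end{abstract}

\section{Introduction}

An $\epsilon$-coreset replaces a large data set by a small weighted one on which every candidate solution has the same cost, up to a factor $1\pm\epsilon$. Any algorithm that evaluates many candidates can then work on the coreset. This is especially attractive for curves, where even one distance computation is expensive.

In $(k,\ell)$-median clustering, the data are polygonal curves in $\R^d$ with at most $m$ vertices. A solution consists of $k$ curves with at most $\ell$ vertices, and its cost is the sum of the Fr\'echet distances from the data to their nearest centers. The best known coresets for this problem are random samples. A sample needs about $\epsilon^{-2}$ elements to estimate the cost of even a single solution, so no refinement of its analysis can lower this exponent.

For points in low dimension, discrepancy theory does better than sampling. Its gain usually shrinks with the number of parameters that describe an input or a query, and here these numbers are $dm$ and $dk\ell$. We show that, nevertheless, the exponent for curves can be bounded in terms of the ambient dimension alone, and we determine the best such bound.

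\subsection{Related Work}

Driemel, Krivo\v{s}ija and Sohler~\cite{DKS} introduced $(k,\ell)$-clustering. Buchin and Rohde~\cite{BR} combined sensitivity sampling with the VC dimension bound of Driemel et al.~\cite{DNPP} and obtained coresets of size $O(k^2\log^2(k)\,\epsilon^{-2}\log(m)\log(kn))$ for constant $\ell$ and $d$. Nath~\cite{Nath} also studied coresets under the Fr\'echet and Hausdorff distances. Braverman et al.~\cite{BCJ} achieved a size that is independent of $n$ and cubic in $k/\epsilon$. The best bound we know of in fixed dimension is $\tilde O(kd\ell\epsilon^{-2}\log m)$, due to Cohen-Addad et al.~\cite{CDRSS}. Munteanu et al.~\cite{MRSS} gave the dimension-free bound $\tilde O(k\ell^2\epsilon^{-3}\log^2m)$. For the discrete Fr\'echet distance in $\R$, Driemel et al.~\cite{DHPS} removed the dependence on $m$. All of these bounds are at least quadratic in $\epsilon^{-1}$.

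Repeated halving along a low-discrepancy coloring is a classical way to beat sampling. Matou\v{s}ek, Welzl and Wernisch~\cite{MWW} used it to obtain $\epsilon$-approximations of size $\tilde O(\epsilon^{-2+2/(D+1)})$ for range spaces with shatter exponent $D$. For unions of $k$ Fr\'echet balls of equal radius, counting parameters gives $D=dk\ell+1$, so this saving vanishes as $k\ell$ grows. Discrepancy has since been applied to kernel densities and other sums of functions~\cite{PT,KL}, and to the geometric median by Huang et al.~\cite{HHHW} and by Afshani and Schwiegelshohn~\cite{AS}. We use it through the factorization norm $\gamma_2$, following Matou\v{s}ek, Nikolov and Talwar~\cite{MNT}.

Our geometric tools come from range searching. Afshani and Driemel~\cite{AD} expressed the Fr\'echet decision problem by simple predicates and built multilevel partition trees for them. For the continuous distance their structure works in the plane, and its overhead is exponential in $m^2$. Ezra and Sharir~\cite{ES} and Agarwal et al.~\cite{AAEKS} showed that intersection queries in $\R^3$ profit from partitioning the ambient space instead of the space of lines. \Cref{lem:entry} below adapts their technique.

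\subsection{Our Contributions}

As in~\cite{BR}, we treat $k$, $\ell$ and $d$ as constants, and we assume $m,\ell\ge2$. Hidden constants may depend on $k,\ell,d$ and on the constant $\eta$ below, except in exponents that display these parameters. Running times refer to the real RAM.

\begin{theorem}\label{thm:main}
Fix $0<\eta\le2/(d+1)$. Given $n$ polygonal curves in $\R^d$ of complexity at most $m$ and $\epsilon\in(0,1)$, one can compute a weighted subset of
\[
O\bigl(m^{O(d^2k\ell/\eta)}\,\epsilon^{-\frac{2d}{d+1}-\eta}\bigr)
\]
curves that, with probability at least $9/10$, is an $\epsilon$-coreset for $(k,\ell)$-median clustering under the Fr\'echet distance. Its size is also $O(\epsilon^{-2}\log m\log n)$. The expected running time is $O(nm^3\log m+(m/\epsilon)^{O(dk\ell)})$. For $k=1$ the first term can be replaced by $nm\log m$.
\end{theorem}

For $\eta<2/(d+1)$ this improves on~\cite{BR} and~\cite{CDRSS} by a power of $\epsilon^{-1}$ whenever $\epsilon\le m^{-c}$, for a suitable constant $c$. In particular it does so for every fixed $m$. We claim no improvement for larger $\epsilon$, and the additive term of our running time is larger than that of~\cite{BR}. Our second result shows that the shape of the size bound cannot be improved.

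\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\ell\ge2$ and $d\ge1$.
\begin{enumerate}
\item[(i)] For every sufficiently small $\epsilon$ there is a set of curves of complexity $\ell$ in $\R^d$ such that each of its $\epsilon$-coresets, even if made of arbitrary polygonal curves, has
\[
\Omega\bigl(\epsilon^{-\frac{2d}{d+1}\cdot\frac{\ell-1}{\ell+7}}/\log(1/\epsilon)\bigr)
\]
vertices in total.
\item[(ii)] Let $d\ge2$ and $0<\beta\le2$. Suppose that, for all $m$ and $\epsilon$, every set of curves of complexity at most $m$ has an $\epsilon$-coreset of $O(m^\alpha\epsilon^{-2+\beta})$ curves of complexity at most $m$. Then $\alpha\ge\beta\ell/2-5$.
\end{enumerate}
\end{theorem}

Hence the optimal exponent of $\epsilon^{-1}$ for fixed $m\ge\ell$ tends to exactly $2d/(d+1)$ as $\ell$ grows. Moreover, for $d\ge2$ and large $\ell$, this exponent cannot be combined with a logarithmic dependence on $m$.

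There are two obstacles on the way to \cref{thm:main}. The first is the monotonicity predicate, which relates a line to a pair of points. These have $2d-2$ and $2d$ parameters, but we show that the predicate behaves like one in dimension $d$. The second is that a Fr\'echet ball is defined by $\Theta(m^2)$ predicates, and a multilevel construction loses a constant factor for each. We replace it by a hybrid argument with only polynomial loss (\cref{lem:hybrid}). That argument is not specific to curves.

\subsection{Organization}

\Cref{sec:metric} works in an arbitrary metric space and turns a bound on the factorization norm of balls into a coreset. \Cref{sec:frechet} proves such a bound for the Fr\'echet distance and deduces \cref{thm:main}. \Cref{sec:lower} proves \cref{thm:lower}.

\section{Coresets by Discrepancy in Metric Spaces}\label{sec:metric}

We adopt the generalized $k$-median setting of~\cite{BR}. Let $(X,\rho)$ be a pseudo-metric space, with inputs from $Y\subseteq X$ and centers from $Z\subseteq X$. A \emph{center set} is a set $C\subseteq Z$ of size $k$. We write $\rho(x,C)=\min_{c\in C}\rho(x,c)$ and $\cost_w(S,C)=\sum_{\tau\in S}w(\tau)\rho(\tau,C)$, and omit $w$ for unit weights. Also, $[n]=\{1,\dots,n\}$, and $\ind{\cdot}$ is the indicator of a condition.

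\begin{definition}
A finite set $S\subseteq X$ with positive weights $w$ is an $\epsilon$-coreset of a finite set $T\subseteq Y$ if $\lvert\cost_w(S,C)-\cost(T,C)\rvert\le\epsilon\cost(T,C)$ for every center set $C$.
\end{definition}

\subsection{Factorization Norm Bound}

For a real matrix $A$, let $\gamma_2(A)$ be the minimum of $\max_i\norm{u_i}\cdot\max_j\norm{v_j}$ over all Euclidean vectors with $A_{ij}=\langle u_i,v_j\rangle$. This is a norm, and it does not increase on passing to a submatrix~\cite{MNT}. We use three further properties.
\begin{enumerate}
\item[(N1)] Scaling the rows by factors in $[0,s]$ and the columns by factors in $[0,t]$ multiplies $\gamma_2$ by at most $st$.
\item[(N2)] If $A$ has $n$ columns, then $\gamma_2(A)\le\sqrt n\max_{ij}\lvert A_{ij}\rvert$.
\item[(N3)] Let each $A_i$ vanish outside some submatrix, its \emph{block}. If every row belongs to at most $s$ blocks and every column to at most $t$, then $\gamma_2(\sum_iA_i)\le\sqrt{st}\max_i\gamma_2(A_i)$.
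\end{enumerate}
The first two are immediate. For the third, balance the two maxima in an optimal factorization of each block and concatenate the vectors.

\begin{definition}
Let $\Phi\ge1$ and $1<p\le2$. The clustering problem is \emph{$(\Phi,p)$-factorable} if, for every $r>0$, every matrix $\bigl(\ind{\rho(\tau,C)>r}\bigr)_{C,\tau}$ indexed by finitely many center sets and by $n$ elements of $Y$ has $\gamma_2$ norm at most $\Phi n^{1-1/p}$.
\end{definition}

This definition concerns one radius at a time, which will be essential in \cref{sec:frechet}. An input, however, may involve arbitrarily many distance scales. We handle them using the fact, also exploited in~\cite{BCJ}, that a center interacts with only a few scales.

Fix $a\in Z$, a set $V\subseteq Y$ of $n\ge2$ elements, and $\mu>0$. Put $R_\tau=\rho(\tau,a)$ and $R_C=\rho(a,C)$. For center sets $C$ and $\tau\in V$, define
\begin{equation}\label{eq:M}
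M_{C,\tau}=\frac{\mu\,\rho(\tau,C)}{(\mu+R_\tau)(\mu+R_C)}\in[0,1],
\qquad
\bar M_{C,\tau}=\frac{\lceil nM_{C,\tau}\rceil}{n}.
\end{equation}
We keep one copy of each distinct row of $\bar M$, so that $\bar M$ is a finite matrix.

\begin{lemma}\label{lem:scales}
If the problem is $(\Phi,p)$-factorable, then $\gamma_2(\bar M)=O(\Phi n^{1-1/p}\log n)$.
\end{lemma}
\begin{proof}
Restrict $M$ to one center set for each row of $\bar M$. By (N2), $\gamma_2(M-\bar M)\le1$. Scale the metric so that $\mu=1$, put $\Gamma=\Phi n^{1-1/p}$, and let
\[
M'_{C,\tau}=\frac{R_\tau+R_C-\rho(\tau,C)}{(1+R_\tau)(1+R_C)}\ge0.
\]
The matrix $M+M'$ is a sum of two outer products of vectors with entries in $[0,1]$. Thus $\gamma_2(M+M')\le2$, and it suffices to bound $\gamma_2(M')$.

Let $J=\lceil\log_2n\rceil$, $\lev(x)=\lfloor\log_2(1+\rho(x,a))\rfloor$ and $\lev(C)=\min_{c\in C}\lev(c)$. Call the entry $(C,\tau)$ \emph{active} if $\lvert\lev(c)-\lev(\tau)\rvert\le J$ for some $c\in C$.

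At an inactive entry, every $c\in C$ is either \emph{close}, with $\rho(c,a)\le(1+R_\tau)/n$, or \emph{far}, with $1+\rho(c,a)\ge n(1+R_\tau)$. A far center has $\rho(\tau,c)\ge R_\tau$. So if some center is close, the numerator of $M'_{C,\tau}$ is at most $2(1+R_\tau)/n$. If all centers are far, it is at most $2R_\tau\le2(1+R_C)/n$. In both cases $M'_{C,\tau}\le2/n$. By (N2), the inactive part of $M'$ has norm at most $2$.

Group the active entries by $j=\lev(\tau)$ and $i=\max\{j,\lev(C)\}$, and note that $j\le i\le j+J$. Each group is a submatrix. A row belongs to at most $k(2J+1)$ groups and a column to at most $J+1$. Within a group we have $\rho(\tau,C)\le R_\tau+R_C<2^{i+2}$, so
\[
\rho(\tau,C)=\int_0^{2^{i+2}}\ind{\rho(\tau,C)>r}\,\mathrm dr .
\]
The distance matrix of the group therefore has norm at most $2^{i+2}\Gamma$. If $i=j$, all column factors $1/(1+R_\tau)$ are at most $2^{-i}$. Otherwise all row factors $1/(1+R_C)$ are. By (N1), $M$ has norm at most $4\Gamma$ on the group, and hence $M'$ has norm at most $4\Gamma+2$ there. Now apply (N3).
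\qed\end{proof}

\subsection{Coresets by Halving}

We need Banaszczyk's discrepancy bound in algorithmic form. The algorithm finds a near-optimal factorization by semidefinite programming and runs the Gram--Schmidt walk on it.

\begin{theorem}[\cite{Ban,BDGL,MNT}]\label{thm:disc}
For a matrix $A$ with $h$ rows, one can find in expected polynomial time a sign vector $\chi$ with $\norm{A\chi}_\infty=O(\gamma_2(A)\sqrt{\log(2h)})$.
\end{theorem}

The following procedure shrinks one weighted cluster with center $a$.

\begin{algorithm}[H]
\caption{Halving a Cluster}\label{alg:halve}
\begin{algorithmic}[1]
\Procedure{Halve}{$V,w,a$}
\State $n\gets\lvert V\rvert$, $W\gets\sum_{\tau\in V}w(\tau)$, $\Delta\gets\sum_{\tau\in V}w(\tau)R_\tau$
\If{$\Delta=0$} \Return one element of $V$, with weight $W$\EndIf
\State $\mu\gets\Delta/W$, $V'\gets\{\tau\in V: w(\tau)(\mu+R_\tau)\le4\Delta/n\}$
\State $A\gets\bar M$ with two extra rows $\bigl(\frac{\mu}{\mu+R_\tau}\bigr)_\tau$ and $\bigl(\frac{R_\tau}{\mu+R_\tau}\bigr)_\tau$
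\State keep the columns $\tau\in V'$ of $A$ and multiply each by $w(\tau)(\mu+R_\tau)$
\State $\chi\gets$ signs for $A$ from \cref{thm:disc}, negated if most of them are $+1$
\State multiply $w(\tau)$ by $1+\chi(\tau)$ for each $\tau\in V'$
\State \Return the elements of positive weight, with their weights
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:metric}
Let $1<p<q\le2$ be constants. Suppose that the problem is $(\Phi,p)$-factorable and that every matrix $\bar M$ with $n\ge2$ columns has $(\Phi n)^{O(1)}$ rows. Then there is a constant $c_0$ with the following property. Let $\epsilon\in(0,1)$, let $(S_0,w_0)$ be a weighted subset of $Y$, and split it into clusters by nearest center in a center set $\hat C$. Apply \cref{alg:halve} to each cluster until it has at most $c_0\Phi^3\epsilon^{-q}$ elements. The union $(S,w)$ of the results satisfies, for every center set $C$,
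\[
\lvert\cost_w(S,C)-\cost_{w_0}(S_0,C)\rvert\le\epsilon\bigl(\cost_{w_0}(S_0,C)+2\cost_{w_0}(S_0,\hat C)\bigr).
\]
\end{theorem}
\begin{proof}
Consider one call. If $\Delta=0$, no cost changes. Otherwise $\sum_\tau w(\tau)(\mu+R_\tau)=2\Delta$, so $\lvert V'\rvert\ge n/2$ and at most $3n/4$ elements survive. By \cref{lem:scales}, (N1) and \cref{thm:disc}, we have $\norm{A\chi}_\infty\le\xi\Delta$ with
\[
\xi=O\bigl(\Phi n^{-1/p}\log n\sqrt{\log(\Phi n)}\bigr).
\]
Put $\xi_n=\xi+2/n$. Since $p<q\le2$, we have $\xi_n\le(c_1\Phi^3/n)^{1/q}$ for a constant $c_1\ge1$. The two extra rows show that $W$ and $\Delta$ change by factors in $[1-\xi_n,1+\xi_n]$. Replacing $\bar M$ by $M$ changes a coordinate of $A\chi$ by at most $2\Delta/n$. Multiplying the coordinate of $C$ by $(\mu+R_C)/\mu$ therefore gives
\[
\Bigl\lvert\sum_{\tau\in V'}\chi(\tau)w(\tau)\rho(\tau,C)\Bigr\rvert\le\xi_n(\Delta+WR_C).
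\]
The left-hand side is the change in the cost of $C$.

Take $c_0=16^qc_1$. All calls on a cluster have $n>c_0\Phi^3\epsilon^{-q}$, and their sizes decrease geometrically. So their values $\xi_n$ sum to at most $\frac{\epsilon}{16}\sum_{t\ge0}(3/4)^{t/2}\le\epsilon/2$. Hence $W$ and $\Delta$ never exceed twice their initial values, and the total error on the cluster is at most $\epsilon(\Delta+WR_C)$ in terms of those initial values. By the triangle inequality, $WR_C\le\Delta+\cost_{w_0}(V,C)$ for the initial cluster $V$. Summing over the clusters proves the claim.
\qed\end{proof}

\section{Coresets for Polygonal Curves under the Fr\'echet Distance}\label{sec:frechet}

We now verify the hypotheses of \cref{thm:metric} for curves. Let $B(u,r)$ denote the closed Euclidean ball, and $e_1$ the first unit vector.

\begin{definition}
Let $\X^d_m$ be the set of curves $[0,1]\to\R^d$ that interpolate a sequence of $m$ vertices linearly. Vertices may repeat, so this covers all complexities up to $m$. The Fr\'echet distance is
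\[
d_F(\tau,\sigma)=\inf_{\alpha,\beta}\max_{t\in[0,1]}\norm{\tau(\alpha(t))-\sigma(\beta(t))},
\]
where $\alpha,\beta$ range over the continuous non-decreasing surjections of $[0,1]$. The $(k,\ell)$-median problem is the case $\rho=d_F$, $Y=\X^d_m$, $Z=\X^d_\ell$, with $X$ the set of all polygonal curves.
\end{definition}

Fix a radius $r$. For a point $u$ and a segment $I$, let $\near(u,I)$ state that $I$ meets $B(u,r)$. For a directed line $L$ and points $u,v$, let $\mono(L,(u,v))$ state that some point of $L\cap B(u,r)$ precedes or equals some point of $L\cap B(v,r)$. Each edge of a curve has a directed supporting line; for an edge of length zero we use direction $e_1$. The next lemma restates the free space criterion of Alt and Godau~\cite{AG}.

\begin{lemma}[\cite{AD,DNPP}]\label{lem:predicates}
For $\tau\in\X^d_m$ and $\sigma\in\X^d_\ell$, the truth value of $d_F(\tau,\sigma)\le r$ is a Boolean function of the following $O(m^2)$ predicates:
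\begin{itemize}
\item $\near$ for the two first vertices and for the two last vertices;
\item $\near$ for each vertex of one curve and each edge of the other;
\item $\mono$ for each supporting line of one curve and each pair of vertices of the other, taken in their order along the curve.
\end{itemize}
\end{lemma}

The \emph{complexity} of a semi-algebraic set bounds the number and the degrees of its defining polynomials. We use the following standard facts~\cite{BPR}, for a constant number of variables. Quantifier elimination preserves bounded complexity. Any $s$ polynomials of constant degree in $D$ variables realize $O(s^D)$ sign patterns, and these can be listed in time $s^{O(D)}$. Finally, any polynomials in variables $(u,x)$ admit a cylindrical algebraic decomposition. This is a partition into semi-algebraic sets $\Xi$ on which the polynomials have constant signs, such that every non-empty slice $\{x:(u,x)\in\Xi\}$ is connected. The number and complexity of the sets are bounded in terms of the number and degrees of the polynomials.

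\subsection{Rectangle Partitions}

Fix a constant $\theta$ with $d/(d+1)<\theta<1$.

\begin{definition}
A \emph{matrix of} a two-argument function $F$ is a finite matrix $(F(x_i,y_j))_{i\in[a],j\in[b]}$, where arguments may repeat. A \emph{rectangle} $R$ is the product of a set of row indices and a set of column indices. Its \emph{price} is $(\lvert R\rvert/(ab))^\theta$. It is \emph{monochromatic} if the matrix is constant on it. Let $\kappa(F)$ be the least $K$ such that every matrix of $F$ has a partition into monochromatic rectangles of total price at most $K$.
\end{definition}

Swapping the arguments, substituting functions into them separately, or applying a function to the values does not increase $\kappa$. A function of only one argument that takes $t$ values has $\kappa\le t$. Refining each rectangle of one partition by another gives the \emph{product rule}: the pair $(F,G)$ satisfies $\kappa((F,G))\le\kappa(F)\kappa(G)$.

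We also use a \emph{recursion rule}. Consider a class of matrices closed under taking submatrices. Suppose each member can be partitioned into monochromatic rectangles of total price at most $K$ and further rectangles of total price at most $1/2$. Then each member has a monochromatic partition of price at most $2K$. Indeed, the further rectangles are proper submatrices, so by induction they can be refined at total price $\frac12\cdot2K$.

For a polynomial $f$, we call the connected components of $\R^d\setminus\{f=0\}$ its \emph{cells}.

\begin{theorem}[{\cite[Theorems 0.2 and 0.3]{Guth}}]\label{thm:guth}
Given $b$ varieties of dimension $j$ and constant complexity in $\R^d$, and $E\ge1$, there is a non-zero polynomial of degree at most $E$ that has $O(E^d)$ cells, each of which meets $O(bE^{j-d})$ of the varieties.
\end{theorem}

The next lemma is the usual partition tree argument in our notation.

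\begin{lemma}\label{lem:points}
The function $\ind{x\in G}$, for points $x\in\R^d$ and semi-algebraic sets $G\subseteq\R^d$ of complexity at most $t$, has $\kappa$ bounded in terms of $d$, $t$ and $\theta$.
\end{lemma}
\begin{proof}
By the product rule it suffices to treat $\ind{g(x)>0}$ for polynomials $g$ of bounded degree. Consider a matrix with $a$ points and $b$ polynomials. Subtract a small positive constant from each polynomial, so that the matrix is unchanged, no polynomial vanishes at any of the points, and the non-empty zero sets are distinct. Apply \cref{thm:guth} to these zero sets, and move the points slightly so that each lies in a cell.

Suppose a cell $\Omega$ contains $a_\Omega$ points. These points form at most two monochromatic rectangles with the polynomials that have no zero in $\Omega$, and one further rectangle with the remaining $O(b/E)$ polynomials. The monochromatic rectangles have total price $O(E^d)$. By concavity, the others have total price
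\[
\sum_\Omega O\Bigl(\frac{a_\Omega}{aE}\Bigr)^{\theta}=O\bigl(E^{d(1-\theta)-\theta}\bigr).
\]
The exponent is negative. So for a large constant $E$ the recursion rule applies.
\qed\end{proof}

This covers the predicate $\near$. For monotonicity we follow Agarwal et al.~\cite{AAEKS} in labeling the pieces of a surface by a cylindrical algebraic decomposition. The point is that a sphere of fixed radius has only $d$ parameters.

\begin{lemma}\label{lem:entry}
We have $\kappa(\mono)=O(1)$, uniformly in $r>0$.
\end{lemma}
\begin{proof}
If $L$ meets $B(u,r)$, let $x(L,u)$ be the first point of the intersection, its \emph{entry point}. Let $\ent(L,(u,v))$ state that $x(L,u)$ exists and lies in $B(v,r)$. Two intervals intersect exactly when one contains the first point of the other. Two disjoint intervals are ordered like their midpoints. Hence $\mono(L,(u,v))$ holds if and only if
\begin{itemize}
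\item $\ent(L,(u,v))$ or $\ent(L,(v,u))$ holds, or
\item $L$ meets both balls, and its direction has non-negative inner product with $v-u$.
\end{itemize}
The conditions in the second item test whether $u$, $v$ or $v-u$ lies in a set determined by $L$. By \cref{lem:points} and the product rule, it remains to partition the matrices of $\ent$ in which all entry points exist. For $d=1$ there are only two directed lines, so assume $d\ge2$. Consider such a matrix, with $a$ lines and $b$ pairs $(u,v)$.

\emph{General position.} The following changes leave the matrix intact. First enlarge the radius of the balls around the points $v$ slightly, to $r'$, so that no entry point $x(L,u)$ lies on the boundary of the corresponding ball $B(v,r')$. Then enlarge $r$ by a much smaller amount, so that every line meets the interior of every $B(u,r)$. The matrix is now stable under small perturbations. Perturb the pairs so that the spheres $\partial B(u,r)$ are distinct, and the non-empty \emph{rims} $\partial B(u,r)\cap\partial B(v,r')$ are distinct $(d-2)$-spheres.

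Apply \cref{thm:guth} to the rims. We obtain a polynomial $f$ of degree at most $E$, each of whose cells meets $O(b/E^2)$ rims. At most $E$ of the spheres lie in $\{f=0\}$, because their equations divide $f$. Split each of their columns into at most two monochromatic rectangles and set them aside. On every other sphere the zero set of $f$ is nowhere dense. The entry point is a continuous and open function of the line, so we can perturb the lines until no remaining entry point is a zero of $f$.

Call an entry $(L,(u,v))$ \emph{critical} if the cell containing $x(L,u)$ meets the rim of $(u,v)$.

\emph{Non-critical entries.} Take a cylindrical algebraic decomposition for $f(x)$ and $\norm{x-u}^2-r^2$. Label each entry with the set $\Xi$ that contains $(u,x(L,u))$. The slice of $\Xi$ at $u$ is a connected subset of $\partial B(u,r)$ and lies in a single cell. If that cell misses the rim, the slice lies entirely inside or entirely outside $B(v,r')$. Thus each column determines a map from labels to $\{0,1,\text{critical}\}$, which tells us whether an entry is critical and, if it is not, its value. The number of such maps is bounded in terms of $E$.

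For fixed $L$ and $\Xi$, the points $u$ that receive the label $\Xi$ form a semi-algebraic subset of $\R^d$, of complexity bounded in terms of $E$. By \cref{lem:points} and the product rule, there is a partition into rectangles on which both the label and the map are constant, of price at most some $K(E)$. We keep those of its rectangles that consist of non-critical entries. They are monochromatic.

\emph{Critical entries.} The zeros of $f$ cut each line into at most $E+1$ open pieces. Suppose a cell $\Omega$ contains $a_\Omega$ pieces and meets $b_\Omega$ rims. Form the $a_\Omega\times b_\Omega$ matrix that records whether a piece of a line $L$ contains $x(L,u)$. For a fixed piece this is a semi-algebraic condition on $u$, and its complexity is \emph{independent of $E$}. Partition this matrix by \cref{lem:points} and keep the rectangles of ones.

Since the entry point is unique, no such rectangle uses two pieces of one line. So it corresponds to a rectangle of the same size in the original matrix. For the same reason, these rectangles, taken over all cells, partition the critical entries. We have $\sum_\Omega a_\Omega\le(E+1)a$ and $b_\Omega=O(b/E^2)$, so by concavity their total price is
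\[
O(1)\sum_\Omega\Bigl(\frac{a_\Omega b_\Omega}{ab}\Bigr)^\theta=O\bigl(E^{d(1-\theta)-\theta}\bigr),
\]
with constants independent of $E$. For a large constant $E$ the recursion rule applies.
\qed\end{proof}

\subsection{Combining Many Predicates}

Applied to \cref{lem:predicates}, the product rule would lose a factor $2^{O(m^2)}$. To avoid this we pass from partitions to a norm, where terms can be added and subtracted. The \emph{Schatten norm} $\norm{A}_p$ is the $\ell_p$ norm of the singular values of $A$. For $1\le p\le2$ and matrices $A_i$ supported on pairwise disjoint rectangles $R_i$, we have
\begin{equation}\label{eq:schatten}
\Bigl\lVert\sum_iA_i\Bigr\rVert_p^p\le\sum_i\norm{A_i}_p^p .
\end{equation}
To see this, consider block matrices whose $i$th diagonal block has the shape of $R_i$. Take the linear map that discards the off-diagonal blocks and copies the $i$th diagonal block into $R_i$. It is a contraction for $p=2$ by disjointness. It is a contraction for $p=1$ by the triangle inequality, since discarding off-diagonal blocks does not increase the trace norm. By Riesz--Thorin interpolation for Schatten classes~\cite{PX}, it is a contraction for all $p\in[1,2]$. On block diagonal matrices this is~\eqref{eq:schatten}.

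\begin{lemma}\label{lem:hybrid}
Let $P\colon\R^D\times\R^{D'}\to\{0,1\}$ be semi-algebraic of constant complexity, with $D,D'$ constant and $\kappa(P)\le K=O(1)$. Fix $p$ with $2\theta<p\le2$. For $z_1,\dots,z_N\in\R^{D'}$ and $g\colon\{0,1\}^N\to\{0,1\}$, define
\[
F\bigl(y,(z_1,\dots,z_N,g)\bigr)=g\bigl(P(y,z_1),\dots,P(y,z_N)\bigr).
\]
Then every $a\times b$ matrix $A$ of $F$ satisfies $\norm A_p=O\bigl(N^{DD'/(p-2\theta)}\sqrt{ab}\bigr)$.
\end{lemma}
\begin{proof}
Let $\Phi_s$ be the supremum of $\norm A_p/\sqrt{ab}$ over all matrices of $F$ with $ab\le s$. It is finite, and we bound it independently of $s$. Fix such a matrix $A$, with rows $y_1,\dots,y_a$. Define $\delta\in(0,1)$ by
\[
K^2\delta^{p/2-\theta}=(4N)^{-p}.
\]

The sets $\{i\in[a]:P(y_i,z)=1\}$, for $z\in\R^{D'}$, have $O(t^{D'})$ traces on any $t$ indices. By Haussler's packing lemma (\cite{Hau}, \cite[Lemma 5.14]{Mat}), a subfamily with pairwise symmetric differences larger than $\delta a$ has $O(\delta^{-D'})$ members. A maximal such subfamily gives $O(\delta^{-D'})$ representatives such that each $z$ has a representative $\bar z$ with $P(y_i,z)\ne P(y_i,\bar z)$ for at most $\delta a$ indices $i$.

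Obtain $A^{(t)}$ from $A$ by replacing $z_1,\dots,z_t$ with their representatives in every column. Each $A^{(t)}$ is again a matrix of $F$, and $A^{(0)}=A$.

A row of $A^{(N)}$ is determined by the values $P(y_i,\bar z)$ at the representatives. So $A^{(N)}$ has $O(\delta^{-DD'})$ distinct rows, which bounds its rank. H\"older's inequality and $\norm{A^{(N)}}_2\le\sqrt{ab}$ give
\[
\norm{A^{(N)}}_p=O\bigl(\delta^{-DD'(1/p-1/2)}\sqrt{ab}\bigr)=O\bigl(N^{DD'/(p-2\theta)}\sqrt{ab}\bigr).
\]

The difference $A^{(t)}-A^{(t-1)}$ vanishes outside the set $U$ of entries at which $P(y,z_t)\ne P(y,\bar z_t)$, and $\lvert U\rvert\le\delta ab$. The product rule for these two predicates yields a partition of $U$ into rectangles $R$ with $\sum_R\lvert R\rvert^\theta\le K^2(ab)^\theta$. Each of them has at most $\delta ab$ entries, so
\[
\sum_R\lvert R\rvert^{p/2}\le K^2\delta^{p/2-\theta}(ab)^{p/2}=\Bigl(\frac{\sqrt{ab}}{4N}\Bigr)^p .
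\]
On each $R$, both $A^{(t)}$ and $A^{(t-1)}$ restrict to matrices of $F$. Their difference therefore has norm at most $2\Phi_s\sqrt{\lvert R\rvert}$ there. By~\eqref{eq:schatten},
\[
\norm{A^{(t)}-A^{(t-1)}}_p\le\frac{\Phi_s\sqrt{ab}}{2N}.
\]
Summing over $t\in[N]$ and taking the supremum over $A$, we obtain $\Phi_s\le O(N^{DD'/(p-2\theta)})+\Phi_s/2$.
\qed\end{proof}

\begin{theorem}\label{thm:factor}
Let $0<\eta\le2/(d+1)$ and $p=\frac{2d}{d+1}+\frac{2\eta}3$. The $(k,\ell)$-median problem is $(\Phi,p)$-factorable with $\Phi=O(m^{18d^2k\ell/\eta})$.
\end{theorem}
\begin{proof}
Choose $\theta$ with $p-2\theta=\eta/3$, and fix $r>0$. Describe a center set by the vector $y\in\R^{dk\ell}$ of its vertices. A predicate of \cref{lem:predicates} between $\tau$ and one of the centers is specified by two vertices of $\tau$, possibly equal, and a code. The code names the type of the predicate and the center vertices involved, so it takes $O(1)$ values. Store these data in $z\in\R^{2d+1}$, and let $P(y,z)$ be the value of the predicate, or $0$ if the code is invalid.

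The function $P$ is semi-algebraic of constant complexity. Splitting the columns by code and using \cref{lem:points,lem:entry} gives $\kappa(P)=O(1)$. Both bounds are uniform in $r$. By \cref{lem:predicates}, $\ind{d_F(\tau,C)>r}$ has the form required in \cref{lem:hybrid}, with $N=O(m^2)$ and $DD'\le3d^2k\ell$. Hence each of its $a\times b$ matrices has Schatten $p$-norm at most $\Phi\sqrt{ab}$.

Let $A$ be such a matrix with $n$ columns. By duality~\cite{LSS,MNT}, $\gamma_2(A)$ is the maximum of $\norm{D_1AD_2}_1$ over non-negative diagonal matrices whose squares have trace $1$. By continuity, it suffices to consider $D_1^2$ and $D_2^2$ with rational entries. Repeat the rows and columns of $A$ in proportion to these entries, obtaining an $a\times b$ matrix $A'$. Then $D_1AD_2$ has the same non-zero singular values as $A'/\sqrt{ab}$, and there are at most $n$ of them. Thus $\norm{D_1AD_2}_1\le n^{1-1/p}\norm{D_1AD_2}_p\le n^{1-1/p}\Phi$.
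\qed\end{proof}

\subsection{The Algorithm}

The partitions above serve only the analysis. The algorithm needs just the matrix $\bar M$.

\begin{lemma}\label{lem:rows}
For the $(k,\ell)$-median problem, a matrix $\bar M$ with $n$ columns has $O((mn)^{O(dk\ell)})$ rows and can be computed within the same bound.
\end{lemma}
\begin{proof}
By~\eqref{eq:M}, the row of $C$ is determined by the truth values of
\[
d_F(\tau,c)\le\frac{t}{n\mu}(\mu+R_\tau)(\mu+R)\qquad(\tau\in V,\ c\in C,\ t=0,\dots,n)
\]
at $R=R_C$. Regard $R$ and the vertices of $C$ as $dk\ell+1$ real variables. By \cref{lem:predicates} and quantifier elimination, these truth values are determined by the signs of $O(m^2n^2)$ polynomials of constant degree. Since $a\in\X^d_\ell$, the condition $R=R_C$ is determined by $O(1)$ further such polynomials. List all realizable sign patterns, keep those with $R=R_C$, and read off the rows.
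\qed\end{proof}

To keep the running time linear in the input size, we start from a sample.

\begin{theorem}[Buchin and Rohde~\cite{BR}]\label{thm:BR}
Given a set $T\subset\X^d_m$ of $n$ curves and $\epsilon\in(0,1)$, one can compute a center set $\hat C$ and a weighted subset $(S_0,w_0)$ of $T$ of size $O(\epsilon^{-2}\log m\log n)$ such that, with probability at least $9/10$, $\hat C$ is a $109$-approximate solution and $(S_0,w_0)$ is an $\epsilon$-coreset. The time is $O(nm^3\log m+\epsilon^{-2}\log m\log n)$. For $k=1$ the first term can be replaced by $nm\log m+m^3\log m$.
\end{theorem}

Let $p$ and $\Phi$ be as in \cref{thm:factor}, where we may assume $\Phi\ge m$. Put $q=\frac{2d}{d+1}+\eta$.

\begin{algorithm}[H]
\caption{Subquadratic Coresets for $(k,\ell)$-Median Clustering}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Subquadratic-Coreset}{$T,\epsilon$}
\State compute $\hat C$ and $(S_0,w_0)$ by \cref{thm:BR}, with accuracy $\epsilon/3$
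\State assign each curve of $S_0$ to a nearest center of $\hat C$
\For{each $a\in\hat C$, with weighted cluster $(V,w)$}
\While{$\lvert V\rvert>c_0\Phi^3(500/\epsilon)^q$}
\State $(V,w)\gets$ \Call{Halve}{$V,w,a$}
\EndWhile
\EndFor
\State \Return the union of the weighted clusters
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[of \cref{thm:main}]
The output of \cref{alg:main} is a subset of $S_0$ of size $O(\Phi^3\epsilon^{-q})$, which gives both size bounds. By \cref{thm:factor} and \cref{lem:rows}, \cref{thm:metric} applies with accuracy $\epsilon/500$. If the sampling succeeds, the error for any center set $C$ is at most
\[
\Bigl(\frac\epsilon3+\frac{\epsilon}{500}\cdot\frac43\,(1+2\cdot109)\Bigr)\cost(T,C)\le\epsilon\cost(T,C).
\]
There are $O(\log\lvert S_0\rvert)$ calls to \cref{alg:halve}. By \cref{lem:rows} and \cref{thm:disc}, the work after sampling takes expected time $O((m\epsilon^{-1}\log n)^{O(dk\ell)})$. Using $xy\le x^2+y^2$ to separate the power of $\log n$, this is $O(n+(m/\epsilon)^{O(dk\ell)})$.
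\qed\end{proof}

\section{Lower Bounds}\label{sec:lower}

A coreset for $k$ centers is also one for a single center, because the other centers can be placed far away. So let $k=1$, and put $s=\ell-1$. We use zigzag curves whose $s$ turns perform independent containment tests. This realizes a tensor power of a set system, a standard device for discrepancy lower bounds (see~\cite{MNT}).

\begin{definition}
A \emph{gadget} consists of a finite family $\mathcal G$ of non-empty finite subsets of $\R^d$, a random point $c$ with values in a set $Q\subseteq\R^d$, and numbers $r\ge1$ and $\delta,\lambda\in(0,1]$, with the following properties.
\begin{enumerate}
\item[(G1)] All $x\in\bigcup\mathcal G$ and $c\in Q$ satisfy $\norm x,\norm c\le2r$, $\langle x-c,e_1\rangle\ge0$ and $\norm{x-c}\notin(r,r+\delta)$.
\item[(G2)] All $y\in\R^{\mathcal G}$ satisfy $\mathrm E_c\bigl[(\sum_{K\subseteq B(c,r)}y_K)^2\bigr]\ge\lambda\norm y^2$.
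\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:gadget}
Consider gadgets with $\lvert\mathcal G\rvert\to\infty$, $\lambda\lvert\mathcal G\rvert=\Omega(1)$ and $r/\delta\le\lvert\mathcal G\rvert^{O(1)}$. Let
\[
N=\lvert\mathcal G\rvert^s,\qquad\epsilon=\frac{\delta}{100r}\sqrt{\lambda^s/N}.
\]
There is a set of curves of complexity at most $1+s\max_{K\in\mathcal G}\lvert K\rvert$ such that each of its $\epsilon$-coresets has $\Omega(N/\log N)$ vertices in total.
\end{lemma}
\begin{proof}
Let $\Lambda=N^2r^2/\delta$. For $\mathbf K=(K_1,\dots,K_s)\in\mathcal G^s$, the curve $\tau_{\mathbf K}$ starts at $\Lambda e_1$. Then, for $i=1,\dots,s$, it visits the points $(-1)^i(\Lambda e_1+x)$ with $x\in K_i$, in any order. For $\mathbf c\in Q^s$ and $t\in\{r,r+\delta\}$, the center curve $\sigma_{\mathbf c,t}\in\X^d_\ell$ has first vertex $(\Lambda+t)e_1$, followed by the vertices $(-1)^i(\Lambda e_1+c_i)$.

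\emph{Distances.} Let $H=\max\{t,\max_i\max_{x\in K_i}\norm{x-c_i}\}\le4r$. We claim that
\begin{equation}\label{eq:zigzag}
H-O(r^2/\Lambda)\le d_F(\tau_{\mathbf K},\sigma_{\mathbf c,t})\le H .
\end{equation}
For the upper bound, wait at the vertex of $c_i$ while traversing $K_i$, and match the long edges linearly.

For the lower bound, consider any matching of width at most $5r$. The first vertices are at distance $t$. Choose $x_i\in K_i$ farthest from $c_i$. The first vertex of $\tau_{\mathbf K}$ and the vertices of $x_1,\dots,x_s$ are matched, in order, to points whose first coordinates alternate in sign. The hyperplane $e_1^\perp$ cuts $\sigma_{\mathbf c,t}$ into exactly $s+1$ arcs. So the vertex of $x_i$ is matched to a point on an edge incident to the vertex of $c_i$. This point is $(-1)^i(\Lambda e_1+c_i+hv)$, where $0\le h\le9r$ and $v$ is a unit vector with $\norm{v+e_1}=O(r/\Lambda)$. By (G1), the distance of the matched pair is
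\[
\norm{x_i-c_i-hv}\ge\norm{x_i-c_i+he_1}-O(r^2/\Lambda)\ge\norm{x_i-c_i}-O(r^2/\Lambda).
\]
This proves~\eqref{eq:zigzag}.

For an arbitrary curve $\pi$, put
\[
\psi_\pi(\mathbf c)=\bigl(d_F(\pi,\sigma_{\mathbf c,r+\delta})-d_F(\pi,\sigma_{\mathbf c,r})\bigr)/\delta .
\]
The two center curves are at distance $\delta$, so $\lvert\psi_\pi\rvert\le1$. By (G1) and~\eqref{eq:zigzag}, $\psi_{\tau_{\mathbf K}}(\mathbf c)$ is within $O(N^{-2})$ of $\phi_{\mathbf K}(\mathbf c)=\prod_i\ind{K_i\subseteq B(c_i,r)}$.

\emph{Many distinguishable inputs.} Let $c_1,\dots,c_s$ be independent copies of $c$. The Gram matrix of the functions $\phi_{\mathbf K}$ is then the $s$th tensor power of the Gram matrix in (G2), so its eigenvalues are at least $\lambda^s$. In particular, the curves $\tau_{\mathbf K}$ are distinct. By the Gilbert--Varshamov bound there are $2^{\Omega(N)}$ non-empty sets $I\subseteq\mathcal G^s$ with pairwise symmetric differences of size at least $N/4$. Their functions $\phi_I=\sum_{\mathbf K\in I}\phi_{\mathbf K}$ differ pairwise by at least
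\[
\zeta=\tfrac12\sqrt{N\lambda^s}=\Omega(1)
\]
in the $L_2$ norm, and hence in the supremum norm.

\emph{Encoding.} Let $(S,w)$ be an $\epsilon$-coreset of $\{\tau_{\mathbf K}:\mathbf K\in I\}$ with $\nu\le N$ vertices in total. Every $\sigma_{\mathbf c,t}$ has cost at most $4rN$ on the input. Therefore $\sum_{\pi\in S}w(\pi)\psi_\pi$ approximates $\phi_I$ uniformly, with error at most
\[
8\epsilon rN/\delta+O(1/N)=0.16\,\zeta+O(1/N).
\]
Fix one $\mathbf c$. Both $\sigma_{\mathbf c,r}$ and $\sigma_{\mathbf c,r+\delta}$ have cost at most $8rN$ on $S$, so the total weight is at most $16rN/\delta$. The curves at distance more than $rN^2$ from $\sigma_{\mathbf c,r}$ have total weight at most $8/N$, and we delete them. All remaining weights and coordinates have absolute value $N^{O(1)}$. Round them to multiples of $N^{-b}$, for a large constant $b$. Deletion and rounding change $\sum_\pi w(\pi)\psi_\pi$ by $O(1/N)$.

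The result can be written with $O(\nu\log N)$ bits. For large $N$ it determines $\phi_I$ with error less than $\zeta/2$, and so it determines $I$. Hence some $I$ requires $\nu=\Omega(N/\log N)$.
\qed\end{proof}

The first gadget is a grid with balls that are almost halfspaces. For it, (G2) is a version of the classical $L_2$ discrepancy bound for halfspaces~\cite{Ale,Mat}. We include the short Fourier proof.

\begin{proof}[of \cref{thm:lower}(i)]
Let $g$ be a large integer and let $\mathcal G$ consist of the singletons of $[g]^d$. Choose $u$ uniformly among the unit vectors with $\langle u,e_1\rangle\ge0$, and $t$ uniformly in $[-2dg,2dg]$. For $y\in\R^{\mathcal G}$, put
\[
F_u(t)=\sum_xy_x\ind{\langle x,u\rangle\le t},\qquad\hat y(\xi)=\sum_xy_x\mathrm e^{-\mathrm i\langle x,\xi\rangle}.
\]
Let $h=1/\sqrt d$. The function $F_u(t+h)-F_u(t)$ vanishes unless both $t$ and $t+h$ lie in $[-2dg,2dg]$. By Plancherel's theorem,
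\begin{align*}
4\int_{-2dg}^{2dg}F_u(t)^2\,\mathrm dt
&\ge\int_\R\bigl(F_u(t+h)-F_u(t)\bigr)^2\mathrm dt
=\frac1{2\pi}\int_\R\lvert\hat y(\omega u)\rvert^2\,\frac{4\sin^2(h\omega/2)}{\omega^2}\,\mathrm d\omega\\
&\ge\Omega(1)\int_{-\pi\sqrt d}^{\pi\sqrt d}\lvert\hat y(\omega u)\rvert^2\lvert\omega\rvert^{d-1}\,\mathrm d\omega .
\end{align*}
Averaged over $u$, the last integral is a constant multiple of the integral of $\lvert\hat y\rvert^2$ over a ball containing $[-\pi,\pi]^d$. By Parseval's identity it is $\Omega(\norm y^2)$. Thus $\mathrm E[F_u(t)^2]=\Omega(\norm y^2/g)$.

Put $\delta=g^{-2d-1}$. The event that $\lvert\langle x,u\rangle-t\rvert<\delta$ for some grid point $x$ has probability $O(g^{d-1}\delta)$. Since $F_u(t)^2\le g^d\norm y^2$, it contributes only $O(\norm y^2/g^2)$ to the expectation. We condition on its complement, and the lower bound persists.

Let $r=dg^2/\delta$ and $c=(t-r)u$. For a grid point $x$, the component of $x-c$ along $u$ is $r+\langle x,u\rangle-t\ge r/2$, and the orthogonal component has squared length at most $dg^2$. Therefore
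\[
0\le\norm{x-c}-(r+\langle x,u\rangle-t)\le dg^2/r=\delta .
\]
So $\norm{x-c}\le r$ if $\langle x,u\rangle\le t$, and $\norm{x-c}\ge r+\delta$ otherwise. The other parts of (G1) hold because $\langle x,e_1\rangle>0$ and $\lvert t\rvert\le r$. We have obtained a gadget with $\lambda=\Theta(1/g)$.

\Cref{lem:gadget} gives curves of complexity $\ell$, with $N=g^{ds}$ and $\epsilon=\Theta(g^{-(d+1)(s+8)/2})$. That is, $N=\Theta\bigl(\epsilon^{-\frac{2d}{d+1}\cdot\frac{s}{s+8}}\bigr)$. For a prescribed accuracy, take the largest $g$ whose value of $\epsilon$ is at least that accuracy.
\qed\end{proof}

The second gadget stores a row of a Hadamard matrix in each turn.

\begin{proof}[of \cref{thm:lower}(ii)]
Let $g$ be a large power of two, and let $(h_{ij})$ be a $g\times g$ Hadamard matrix whose first column consists of ones. In the plane of the first two coordinates, let $u_j=(\cos(j/g),\sin(j/g))$ for $j\in[g]$. Let $\mathcal G$ consist of the sets $K_i=\{0\}\cup\{u_j:h_{ij}=-1\}$, and let $Q=\{-u_j:j\in[g]\}$. Put $r=2\cos(1/(2g))$ and $\delta=2-r=\Theta(g^{-2})$.

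Since $\norm{u_j+u_{j'}}=2\cos((j-j')/(2g))$, property (G1) holds, and $K_i\subseteq B(-u_j,r)$ exactly when $h_{ij}=1$. For $y\in\R^g$, write $Y_j=\sum_{i:h_{ij}=1}y_i$. Then $\sum_ih_{ij}y_i=2Y_j-Y_1$, and orthogonality gives
\[
\norm y^2=\frac1g\sum_j(2Y_j-Y_1)^2\le\frac8g\sum_jY_j^2+2Y_1^2 .
\]
Let $c$ be uniform on $Q$ with probability $4/5$, and equal to $-u_1$ otherwise. Then (G2) holds with $\lambda=1/10$.

\Cref{lem:gadget} gives an input with $m=\Theta(g)$ and $\epsilon=\Theta(g^{-(\ell+3)/2})$ whose coresets have $\Omega(g^{\ell-1}/\log g)$ vertices. They therefore need $\Omega(g^{\ell-2}/\log g)$ curves of complexity at most $m$. Letting $g\to\infty$, we find $\ell-2\le\alpha+(2-\beta)(\ell+3)/2$, which implies $\alpha\ge\beta\ell/2-5$.
\qed\end{proof}

\section{Conclusion}

In fixed dimension, the factor $\epsilon^{-2}$ in coresets for $(k,\ell)$-median clustering under the Fr\'echet distance can be replaced by $\epsilon^{-2d/(d+1)-\eta}$, at the price of a factor polynomial in $m$. No smaller exponent than $2d/(d+1)$ works for all $\ell$, and for $d\ge2$ the degree of that polynomial must grow linearly with $\ell$.

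The exact exponent for a given small $\ell$ remains open, as does the question whether $\epsilon^{-\eta}$ can be replaced by a polylogarithmic factor. Our halving step enumerates all rounded cost vectors, so the degree of its running time grows with $dk\ell$. It would be useful to reach the same size without this enumeration.

\end{document}
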